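# An exponential de Finetti theorem without defects via randomised quantum blurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Finetti theorems relate symmetric states of many systems to mixtures of independent and identically distributed (i.i.d.) states. In trace norm they come at a price: either almost all systems are discarded, or the i.i.d. states acquire defects. We show that a randomised form of quantum blurring avoids both. Take any state of $n$ systems of finite dimension $d$, add $k\le n$ copies of one suitably distributed random state, shuffle, and forget the random choices. The state of all $n+k$ systems is then within $2^{O(d^2)}e^{-\Omega(k^2/(d^4n))}$ of a mixture of exactly i.i.d. states, even in the presence of quantum side information. For fixed $d\ge2$ and $k\le n/8$, the order $k^2/n$ of the exponent is optimal. We derive two consequences: (a) a one-shot generalised quantum Stein's lemma for arbitrarily correlated sources that pass a tomographic check; and (b) a generalised Stein's lemma, with exponential strong converse, in finite-dimensional locally tomographic probabilistic theories, for null states in the interior of the state space.

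## I. Introduction

Most of quantum Shannon theory concerns states of the form $\rho^{\otimes n}$, although no experiment can guarantee this form. The usual justification is that a random permutation makes any source symmetric, and that symmetric states resemble mixtures of i.i.d. states. There are three standard ways of making the second claim precise.

The finite de Finetti theorem approximates the marginal on $m$ out of $n$ systems with error $O(d^2m/n)$ [1, 2]. It requires almost all systems to be thrown away. Renner's exponential de Finetti theorem [3] discards only a vanishing fraction of them, but it produces *almost*-i.i.d. states, which have defects in a superposition of unknown positions. Whether these are as useful as i.i.d. states must then be decided task by task, and this has become an active subject [4–7]. The channel version in [8] also has defects. Finally, the postselection technique [9] uses exactly i.i.d. states, but gives an operator inequality with a polynomial prefactor in place of an approximation.

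A different way of taming correlations has emerged from the generalised quantum Stein's lemma (GQSL) [10–12], which determines how well $\rho^{\otimes n}$ can be told apart from all free states of a resource theory. Lami's proof [12] uses *blurring*: a few randomly chosen systems are replaced by copies of a fixed state. Grinko and Lami [13] made this quantitative. They showed that if a symmetric state has squared fidelity $\varepsilon$ with $\rho^{\otimes n}$, then after blurring $k=O(\sqrt{n\ln(1/\varepsilon)})$ systems it approximately dominates $e^{-O(k)}\rho^{\otimes n}$. This yields finite-size guarantees for resource testing. Their argument uses purifications, and describes only an exponentially small component of the blurred state. It suggests three questions:

(a) can a comparable amount of blurring turn the *whole* state into a mixture of exactly i.i.d. states?

(b) do finite-size guarantees for resource testing survive when the source is not i.i.d.?

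(c) does the generalised Stein's lemma depend on Hilbert space structure at all?

We answer (a) affirmatively. The only change needed is that the state used for blurring be chosen at random, with the same choice for all blurred systems. An error $\varepsilon$ then costs $O(\sqrt{n\ln(1/\varepsilon)})$ systems in fixed dimension, and this is optimal. To our knowledge, no earlier de Finetti theorem retains all input systems and gives exactly i.i.d. states in trace norm.

A positive answer to (b) follows quickly. Our proof uses only convexity and tomography, so it also applies to non-signalling boxes and channels. This lets us answer (c) for null states in the interior of the state space.

## II. Blurring and resource testing

All logarithms are natural, and all systems are finite-dimensional.

### A. Randomised blurring

Let $\mathcal S$ be the channel that applies a uniformly random permutation to the systems it is given. For a probability measure $\nu$ on single-system states, the ***randomised blurring channel*** from $n$ to $N:=n+k$ systems is
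$$
\mathcal B(\tau):=\int d\nu(\xi)\ \mathcal S\big(\xi^{\otimes k}\otimes\tau\big). \tag{1}
$$
We call the added systems ***decoys***. If we start from a symmetric state of $N$ systems and first discard $k$ of them, then (1) is the blurring channel of [13], averaged over the replacement state.

### B. Tomography

Fix a finite rank-one measurement $M_x=w_x|\phi_x\rangle\langle\phi_x|$ on $\mathbb C^d$ that forms a weighted 2-design. The operators $X_x:=(d+1)|\phi_x\rangle\langle\phi_x|-\mathbb 1$ satisfy $\sum_x\operatorname{Tr}[M_xZ]\,X_x=Z$ for every $Z$. Measuring each of $n$ systems gives a string $x^n$ and the linear ***estimate*** [14, 15]
$$
\hat\rho(x^n):=\frac1n\sum_{i=1}^nX_{x_i}.
$$
We write $\Pr_\tau$ for the law of $x^n$ when the joint state is $\tau$.

### C. Free states

A ***free family*** is a sequence of closed convex sets $\mathcal F_n$ of $n$-system states that is stable under three operations: permuting the systems, discarding one, and appending a fixed full-rank state $\sigma_0\in\mathcal F_1$. These conditions follow from the Brandão–Plenio axioms [10], so they hold for separable states and for stabiliser mixtures. We set $D(\tau\|\mathcal F_n):=\min_{\sigma\in\mathcal F_n}D(\tau\|\sigma)$.

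The type II error of a test is its largest acceptance probability on $\mathcal F_n$. We denote by $\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)$ the least type II error of a test that accepts $\rho^{\otimes n}$ with probability at least $1-\varepsilon$.

## III. Results

Our main result says that randomised blurring is almost indistinguishable from measuring every system and preparing a fresh i.i.d. state.

**Theorem 1 (Blurring de Finetti theorem).** *Let $d\ge2$ and $1\le k\le n$, and put*
$$
\eta:=C\,2^{d^2/2}\exp\Big(-\frac{k^2}{4096\,d^4\,n}\Big),
$$
*where $C$ is a universal constant. There are probability measures $\nu$ and $\mu_{x^n}$ on the states of $\mathbb C^d$ such that the measure-and-prepare channel*
$$
\mathcal M(\tau):=\sum_{x^n}\Pr\nolimits_\tau[x^n]\int d\mu_{x^n}(\zeta)\ \zeta^{\otimes(n+k)}
$$
*satisfies*
$$
\|\mathcal B-\mathcal M\|_\diamond\le\eta. \tag{2}
$$
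*For every input, except with probability $\eta$, the measure $\mu_{x^n}$ is supported on states with $\|\zeta-\hat\rho(x^n)\|_2\le5dk/n$. Every decoy state is proportional to $\mathbb 1+Y$ for some $Y$ with $\|Y\|_2\le1/2$.*

Nothing is assumed about the input, and (2) allows it to be entangled with a reference. If each system is bipartite, the decoys are separable by the Gurvits–Barnum criterion [16]. The channel $\mathcal B$ can then be implemented with local operations and shared randomness.

An immediate consequence of (2) is that every Hermiticity-preserving map $\Delta$ on $N$ systems obeys
$$
\|\Delta\circ\mathcal B\|_\diamond\le\max_\zeta\big\|\Delta(\zeta^{\otimes N})\big\|_1+\eta\,\|\Delta\|_\diamond. \tag{3}
$$
After blurring, an error bound proved for i.i.d. inputs therefore holds for all inputs, with prefactor one and an additive correction.

**Theorem 2 (Optimality).** *Let $d\ge2$ and $1\le k\le n/8$. There is a product state $\tau$ of $n$ systems such that, for every state $\omega$ of $k$ systems and every probability measure $\mu$,*
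$$
\frac12\Big\|\mathcal S(\omega\otimes\tau)-\int d\mu(\zeta)\,\zeta^{\otimes(n+k)}\Big\|_1\ge\max\Big\{1-\frac{Ck}{\sqrt n},\ c\,e^{-Ck^2/n}\Big\},
$$
*where $c,C>0$ are universal.*

The threshold $\sqrt n$ has a simple origin. In a generic i.i.d. state, extensive observables fluctuate on the scale $\sqrt n$, whereas a symmetric state may have no such fluctuations. Discarding $k$ systems, or adding $k$ copies of a fixed state, supplies fluctuations of order only $\sqrt k$. Adding $k$ copies of one random state can supply fluctuations of order $k$. Theorem 1 shows that supplying them removes every other obstruction as well, including all entanglement among the systems.

We next turn to question (b).

**Theorem 3 (Resource testing for correlated sources).** *Let $(\mathcal F_n)_n$ be a free family on $\mathbb C^d$, and let $\rho$ be any state. Let $0<\varepsilon\le1/2$ and $\delta\ge0$ satisfy*
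$$
\kappa:=\delta+\sqrt{\tfrac1n\ln\tfrac n\varepsilon}\le\tfrac12 .
$$
*There is a single test that accepts, with probability at least $1-\varepsilon$, every $n$-system state $\tau$ with*
$$
\Pr\nolimits_\tau\big[\|\hat\rho-\rho\|_2>\delta\big]\le\varepsilon^2/4, \tag{4}
$$
*and whose type II error $\beta$ satisfies*
$$
-\ln\beta\ge D(\rho^{\otimes n}\|\mathcal F_n)-Cn\,\kappa\ln(1/\kappa).
$$
*The constant $C$ depends only on $d$ and $\sigma_0$.*

The state $\rho^{\otimes n}$ satisfies (4) with $\delta=4d\sqrt{\ln(8/\varepsilon^2)/n}$. In this case we recover the bound of [13] up to logarithmic factors and a worse dependence on $d$. In particular, a type I error $e^{-sn}$ costs only $O(\sqrt s\ln(1/s))$ in the type II exponent.

Asymptotic versions of the GQSL for almost-i.i.d. sources were proved in [5, 6]. Theorem 3 holds at finite $n$, and its hypothesis concerns only the statistics of single-copy measurements.

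For question (c), we replace density operators by a general finite-dimensional convex state space. The axioms are in Section S.I. They cover the standard locally tomographic probabilistic theories, including non-signalling boxes and non-signalling quantum channels. In this setting "full rank" means "in the interior of the state space". The role of $D$ is taken by the measured relative entropy $D_{\mathrm M}$, the supremum of the Kullback–Leibler divergence over all measurements.

**Theorem 4 (Generalised Stein's lemma in probabilistic theories).** *The blurring de Finetti theorem holds, in the form of Theorem S1, in every theory obeying axioms (P1)–(P4). Moreover, let $(\mathcal F_n)_n$ be a free family in such a theory, and let $\rho$ be an interior state. For all $n\ge2$ and $e^{-n}\le\varepsilon\le1/2$, both $-\ln\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)$ and $-\ln\beta_{1-\varepsilon}(\rho^{\otimes n}\|\mathcal F_n)$ differ from $D_{\mathrm M}(\rho^{\otimes n}\|\mathcal F_n)$ by at most*
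$$
C\,n^{2/3}\big(\ln\tfrac n\varepsilon\big)^{1/3}.
$$
*The constant $C$ depends only on the theory, $\rho$ and $\sigma_0$.*

Thus, whenever $\frac1nD_{\mathrm M}(\rho^{\otimes n}\|\mathcal F_n)$ converges, its limit is a sharp threshold for the type II exponent. Below it the type I error can be made exponentially small, and above it the type I error tends exponentially to one.

Earlier de Finetti theorems for general theories concern small marginals or infinite sequences [17, 18]. A Stein's lemma for Euclidean Jordan algebras was proved in [19], and a generalised Stein's lemma for parallel tests of quantum channels in [20]. The channel case of Theorem 4 is complementary to [20]. It admits every test that is valid on non-signalling channels, including adaptive ones, but it needs non-signalling alternatives and a null channel of full Choi rank.

## IV. Discussion

We have shown that $k\gg\sqrt n$ decoys and a shuffle turn any source of fixed local dimension into a mixture of i.i.d. sources. This offers an explanation of why blurring is so effective in resource testing: up to a small error, its randomised form passes through a classical register.

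The proof absorbs the input systems into the i.i.d. mixture one at a time, as in Lindeberg's replacement method [21]. After Poissonisation, absorbing one system applies a first-order differential operator to the mixing density. A saddle-point estimate, of the kind introduced in statistics by Daniels [22], shows that the density stays positive wherever it matters. Two conceptual precursors deserve mention. Poulin [23] observed that collective measurements coarser than $\sqrt n$ behave classically, and fake users are added in the shuffle model of differential privacy [24].

Some limitations remain. The permutation and the identity of the decoy state must be hidden from the reference, so (3) does not by itself replace postselection in cryptographic protocols that announce their randomness. We have not optimised the dependence on $d$. We also do not know whether Theorem 4 extends to boundary states, or whether its remainder can be lowered to order $\sqrt n$.

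---

# Supplementary Information

## S.I. The setup

### A. Probabilistic theories

A single system is described by a real Euclidean space $V$ of dimension $v$, a closed convex cone $\mathcal K\subset V$ with non-empty interior, and a linear functional $u$ that is strictly positive on $\mathcal K\setminus\{0\}$. The Euclidean norm is $|\cdot|$. ***States*** are the elements of $\mathcal K$ with $u=1$.

Side information is described by a finite-dimensional real space $W$ with a functional $u_W$. For each $n\ge0$ we are given a closed convex cone $\mathcal K_n\subset V^{\otimes n}\otimes W$, on which $u_n:=u^{\otimes n}\otimes u_W$ is non-negative. Its elements with $u_n=1$ are the $n$-system states. We assume the following.

- **(P1)** $\mathcal K_n$ is invariant under permutations of the $n$ systems.
- **(P2)** If $\zeta\in\mathcal K$ and $\tau\in\mathcal K_n$, then $\zeta\otimes\tau\in\mathcal K_{n+1}$.
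- **(P3)** Single-system marginals of elements of $\mathcal K_n$ lie in $\mathcal K$.
- **(P4)** There are finitely many functionals $e_x$, non-negative on $\mathcal K$, that span $V^*$, sum to $u$, and satisfy $(e_x\otimes\mathrm{id})\mathcal K_{n+1}\subseteq\mathcal K_n$.

Without side information, $W=\mathbb R$ and $\mathcal K_0=[0,\infty)$. We write $A\le A'$ if $A'-A\in\mathcal K_n$, and measure distances in the ***base norm***
$$
\|A\|:=\inf\{u_n(A_+)+u_n(A_-):\ A=A_+-A_-,\ A_\pm\in\mathcal K_n\}.
$$
A ***test*** is a linear functional with values in $[0,1]$ on states. A ***measurement*** is a finite family of tests summing to $u_n$.

The main examples are the following.

- *Quantum theory.* Here $V$ and $W$ are spaces of Hermitian matrices, $u$ is the trace, the cones are the positive semidefinite ones, and $\|\cdot\|$ is the trace norm. A reader interested only in Theorems 1–3 can keep to this case.
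- *Minimal or maximal tensor powers of any cone $\mathcal K$.* Maximal tensor powers include the non-signalling boxes.
- *Non-signalling channels.* Let $V$ be the span of the Choi operators of channels between two fixed quantum systems, and let $\mathcal K_n$ be the positive semidefinite part of $V^{\otimes n}$. The states are the $n$-partite non-signalling channels [25]. For (P4), measure the Choi state with an informationally complete measurement.

### B. Tomography

Fix a state $\xi_0$ and a number $a>0$ such that
$$
\xi_0+Y\in\mathcal K\quad\text{whenever }|Y|\le4a. \tag{S1}
$$
Since the $e_x$ span $V^*$, there are vectors $X_x\in V$ and a constant $L$ with
$$
\sum_xe_x(Z)\,X_x=Z\quad\forall Z\in V,\qquad u(X_x)=1,\qquad|X_x|\le L. \tag{S2}
$$
The second condition can always be arranged, because adding $(1-u(X_x))\xi_0$ to each $X_x$ preserves the first.

Every single-system state is a convex combination of the $X_x$, and so has norm at most $L$. From (S1) and (S2) we also get
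$$
1/L\le|u|\le1/(4a),\qquad\text{and hence}\qquad 4a\le L. \tag{S3}
$$

For an $n$-system state $\tau$, put
$$
\tau_{x^j}:=(e_{x_1}\otimes\dots\otimes e_{x_j}\otimes\mathrm{id})\,\tau\in\mathcal K_{n-j},\qquad\Pr\nolimits_\tau[x^j]:=u_{n-j}(\tau_{x^j}).
$$
By (S2),
$$
\tau_{x^{j-1}}=\sum_{x_j}X_{x_j}\otimes\tau_{x^j}. \tag{S4}
$$
Let $\Sigma_j:=\sum_{i\le j}X_{x_i}$, so that $\hat\rho=\Sigma_n/n$.

By (S4) and (P3), the conditional mean $\rho_i:=\mathbb E[X_{x_i}\mid x^{i-1}]$ is a state. The process $\Sigma_j-\sum_{i\le j}\rho_i$ is a martingale in a Euclidean space, with increments of norm at most $2L$. Pinelis's inequality [26, Theorem 3.5] therefore gives
$$
\Pr\nolimits_\tau\Big[\max_{j\le n}\Big|\Sigma_j-\sum_{i\le j}\rho_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{8L^2n}\Big). \tag{S5}
$$

### C. The blurring channel

Given $1\le k\le n$, set
$$
s:=4L\sqrt n,\qquad R:=ak,\qquad\theta:=2^{v/2}e^{-R^2/(8s^2)}=2^{v/2}\exp\Big(-\frac{a^2k^2}{128L^2n}\Big). \tag{S6}
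$$
Let $g(Y):=(2\pi s^2)^{-v/2}e^{-|Y|^2/(2s^2)}$. Fix once and for all a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The cut-off $\chi(Y):=\psi(|Y|/R)$ has gradient bounded by $C/R$ and Hessian bounded in operator norm by $C/R^2$, with $C$ universal.

For a continuous, compactly supported function $p$ on $V$, define
$$
\Omega_m[p]:=\int_VdZ\ p(Z)\,\frac{e^{-u(Z)}}{m!}\,Z^{\otimes m}.
$$
Let $\pi_m(t):=e^{-t}t^m/m!$ for $t\ge0$, and $\pi_m(t):=0$ for $t<0$. This is a probability density in $t$. If $p$ is supported in $\mathcal K$, then $\Omega_m[p]$ is a signed mixture of the i.i.d. states $(Z/u(Z))^{\otimes m}$, with total absolute ***weight*** at most
$$
w_m(p):=\int_VdZ\ |p(Z)|\,\pi_m(u(Z)).
$$
For such $p$, axioms (P1) and (P2) imply
$$
\big\|\mathcal S(\Omega_m[p]\otimes\tau')\big\|\le w_m(p)\,u_l(\tau')\qquad\forall\,\tau'\in\mathcal K_l. \tag{S7}
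$$
The shuffle $\mathcal S$ never acts on $W$.

Finally, put
$$
p_0(Z):=\chi(Z-k\xi_0)\,g(Z-k\xi_0),\qquad z:=w_k(p_0),\qquad\mathcal B(\tau):=\frac1z\,\mathcal S\big(\Omega_k[p_0]\otimes\tau\big). \tag{S8}
$$
By (S1), this channel has the form (1). Each decoy state is proportional to $\xi_0+Y$ for some $Y$ with $|Y|\le2a$.

## S.II. Main results: technical statements and proofs

We first prove the de Finetti theorem, using the four lemmas of Section S.III, and show that it is optimal. We then derive the two hypothesis testing results. The value of a constant $C$ may change from line to line.

### A. The de Finetti theorem

**Theorem S1 (Blurring de Finetti theorem, extended version).** *Assume (P1)–(P4). Let $1\le k\le n$, and let $\theta$ and $\mathcal B$ be given by (S6) and (S8). There are a set $\mathcal G$ of outcome strings and probability measures $\mu_{x^n}$ on single-system states, none of which depends on the side information, with the following properties. For every $n$-system state $\tau$,*
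$$
\Big\|\mathcal B(\tau)-\sum_{x^n}\int d\mu_{x^n}(\zeta)\,\zeta^{\otimes(n+k)}\otimes\tau_{x^n}\Big\|\le C\theta,\qquad\Pr\nolimits_\tau[x^n\notin\mathcal G]\le C\theta, \tag{S9}
$$
*where $C$ is universal. If $x^n\in\mathcal G$, then $\mu_{x^n}$ is supported on states with $|\zeta-\hat\rho(x^n)|\le3Lk/n$.*

*Proof.* If $\theta>1/4$, take $\mathcal G=\emptyset$ and $C\ge8$. So assume $\theta\le1/4$, which implies $R\ge s\ge4L$.

For a string $x^j$, define
$$
Z_j:=k\xi_0+\Sigma_j,\qquad q_j(Z):=\prod_{i\le j}\big(1-\partial_{X_{x_i}}\big)\,g(Z-k\xi_0), \tag{S10}
$$
where $\partial_X$ is the derivative in the direction $X$. Also define
$$
p_j(Z):=\chi(Z-Z_j)\,q_j(Z),\qquad r_j:=\big(1-\partial_{X_{x_j}}\big)p_{j-1}-p_j. \tag{S11}
$$
These objects depend only on $x^j$. Since $2R\le nL$, Lemma S3 gives $p_j\ge0$. Lemma S2 gives
$$
\mathcal S\big(\Omega_{k+j-1}[p_{j-1}]\otimes X_{x_j}\big)=\Omega_{k+j}[p_j]+\Omega_{k+j}[r_j], \tag{S12}
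$$
and Lemma S5 gives
$$
w_{k+j}(p_j)\le4z,\qquad w_{k+j}(r_j)\le Cz\,\theta/n. \tag{S13}
$$

Call $x^j$ *good* if $\operatorname{dist}(\Sigma_i,\mathcal K)\le R$ for all $i\le j$, and let $\mathcal G$ be the set of good strings of length $n$. Sums of the states $\rho_i$ lie in $\mathcal K$, so (S5) yields
$$
\Pr\nolimits_\tau[x^n\notin\mathcal G]\le2e^{-2R^2/s^2}\le2\theta. \tag{S14}
$$

Suppose that $x^{j-1}$ is good. By (S1), the ball of radius $4R$ around $k\xi_0$ lies in $\mathcal K$, and hence so does the ball of radius $3R$ around $Z_{j-1}$. The functions $p_j$ and $r_j$ are supported within distance $2R+L\le3R$ of $Z_{j-1}$. Both are therefore supported in $\mathcal K$, whatever the value of $x_j$.

Now introduce the hybrids
$$
H_j:=\frac1z\sum_{x^j\text{ good}}\mathcal S\big(\Omega_{k+j}[p_j]\otimes\tau_{x^j}\big),\qquad0\le j\le n.
$$
Thus $H_0=\mathcal B(\tau)$. Substituting (S4) into $H_{j-1}$ and applying (S12), we find
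$$
H_{j-1}-H_j=\frac1z\sum_{x^j:\ x^{j-1}\text{ good}}\mathcal S\big(\Omega_{k+j}[r_j]\otimes\tau_{x^j}\big)+\frac1z\sum_{\substack{x^j\text{ not good}\\x^{j-1}\text{ good}}}\mathcal S\big(\Omega_{k+j}[p_j]\otimes\tau_{x^j}\big).
$$
Although the $X_x$ need not be positive, the unmeasured systems appear here only through the positive elements $\tau_{x^j}$. We can therefore apply (S7) and (S13), obtaining
$$
\|H_{j-1}-H_j\|\le\frac{C\theta}n+4\Pr\nolimits_\tau[x^{j-1}\text{ good},\ x^j\text{ not good}].
$$
The events on the right are disjoint for different $j$. Summing and using (S14) gives
$$
\|\mathcal B(\tau)-H_n\|\le C\theta. \tag{S15}
$$

It remains to normalise. For $x^n\in\mathcal G$, the function $p_n$ is non-negative and supported in $\mathcal K$. Hence
$$
\frac1z\,\Omega_{n+k}[p_n]=m(x^n)\int d\mu_{x^n}(\zeta)\,\zeta^{\otimes(n+k)}
$$
for a number $m(x^n)>0$ and a probability measure $\mu_{x^n}$. Apply $u^{\otimes(k+j)}$ to (S12), use $u(X_{x_j})=1$, and sum over $j$. By (S13), this gives $|m(x^n)-1|\le C\theta$. For $x^n\notin\mathcal G$, let $\mu_{x^n}$ be the point mass at $\xi_0$. Together with (S14) and (S15), this proves (S9).

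Finally, let $x^n\in\mathcal G$. Every state $\zeta$ in the support of $\mu_{x^n}$ is proportional to $n\hat\rho+(k\xi_0+Y)$ for some $Y$ with $|Y|\le2R$. By (S1) and (S3), $k\xi_0+Y=t\xi$ for a state $\xi$ and a number $0<t\le3k/2$. Therefore
$$
|\zeta-\hat\rho|=\frac t{n+t}\,|\xi-\hat\rho|\le\frac{3Lk}n.\qquad\square
$$

*Proof of Theorem 1.* Use the Hilbert–Schmidt norm, and take $v=d^2$, $\xi_0=\mathbb 1/d$ and $a=1/(4d)$. A finite weighted 2-design exists by Carathéodory's theorem applied to the Haar average. Its operators $X_x$ satisfy (S2) with $L^2=d^2+d-1\le2d^2$. Thus $a^2/(128L^2)\ge1/(4096d^4)$ and $3L\le5d$. The measures in Theorem S1 do not depend on the reference system, so (S9) is the diamond norm bound (2). $\square$

*Proof of Theorem 2.* Let $\tau$ consist of $\lceil n/2\rceil$ copies of $|1\rangle$ and $\lfloor n/2\rfloor$ copies of $|0\rangle$. Measure all $N$ output systems in the computational basis and count the outcomes equal to $1$. For $\mathcal S(\omega\otimes\tau)$, the count lies with certainty in
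$$
\mathcal W:=\{\lceil n/2\rceil,\dots,\lceil n/2\rceil+k\}\subset[N/2-k,\,N/2+k].
$$
For $\zeta^{\otimes N}$, the count is binomial. The trace distance is therefore at least $\min_p\Pr[\mathrm{Bin}(N,p)\notin\mathcal W]$.

We have $k\le N/9$. By Stirling's formula, every point of $\mathcal W$ has binomial probability at most $C/\sqrt N$, uniformly in $p$. This gives the first bound.

For the second, use the upper tail if $p\ge1/2$ and the lower tail otherwise. By monotonicity in $p$ and symmetry, the minimum is at least $\Pr[\mathrm{Bin}(N,1/2)>N/2+k]$. By Stirling's formula again, each of the first $\lceil\sqrt N/10\rceil$ integers above $N/2+k$ has probability at least $cN^{-1/2}e^{-Ck^2/N}$. Summing these proves the claim. $\square$

### B. Resource testing for correlated sources

From now on there is no side information. Fix $\Lambda\ge1$ such that $\zeta\le\Lambda\sigma_0$ for every single-system state $\zeta$. Then every $\sigma\in\mathcal F_n$ satisfies
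$$
\mathcal B(\sigma)\le\Lambda^k\sigma',\qquad\sigma':=\mathcal S(\sigma_0^{\otimes k}\otimes\sigma)\in\mathcal F_N. \tag{S16}
$$

In the quantum case we use two known facts.

*The Datta–Renner lemma* [27, Lemma 5 and its proof]. Suppose that a state $\tau$ obeys $\tau\le A+\Delta$ with $A,\Delta\ge0$. Then there is $0\le\tau'\le A$ with $\operatorname{Tr}\tau'\le1$ and $\|\sqrt\tau\sqrt{\tau'}\|_1\ge1-\operatorname{Tr}\Delta$.

*Continuity* ([5, Proposition 3.1], in the form of [6, Proposition 6]). Suppose that two $n$-system states have normalised Wasserstein distance $w:=\frac1n\|\tau-\tau'\|_{W_1}\le1/2$. Then
$$
\big|D(\tau\|\mathcal F_n)-D(\tau'\|\mathcal F_n)\big|\le n\Big(3h(w)+6w\ln\frac d{\lambda_{\min}(\sigma_0)}\Big), \tag{S17}
$$
where $h$ is the binary entropy. The quantity $w$ is at most the trace distance. For tensor powers it equals the single-copy trace distance [28].

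*Proof of Theorem 3.* We may assume that $\kappa$ is below a small constant. Otherwise the test that always accepts suffices, since $D(\rho^{\otimes n}\|\mathcal F_n)\le n\ln\Lambda$. We may also assume that some state satisfies (4).

The states satisfying (4) form a compact convex set. Letting $\tau$ range over this set and $\sigma$ over $\mathcal F_n$, the minimax theorem gives, for every real $r$,
$$
\min_{0\le T\le\mathbb 1}\max_{\tau,\sigma}\big\{\operatorname{Tr}(\mathbb 1-T)\tau+e^r\operatorname{Tr}T\sigma\big\}=\max_{\tau,\sigma}\big\{1-\operatorname{Tr}(\tau-e^r\sigma)_+\big\}.
$$
If this value is at most $\varepsilon$, there is a test with the required type I error and $\beta\le e^{-r}$. It is thus enough to show that a value above $\varepsilon$ forces
$$
r\ge D(\rho^{\otimes n}\|\mathcal F_n)-Cn\kappa\ln(1/\kappa). \tag{S18}
$$

If the value exceeds $\varepsilon$, the Datta–Renner lemma gives a subnormalised $\tau'\le e^r\sigma$ whose fidelity with some $\tau$ obeying (4) is at least $\varepsilon$. Let $P:=\Pr_{\tau'}[\|\hat\rho-\rho\|_2\le\delta]$. Data processing for the fidelity gives $\varepsilon\le\sqrt P+\varepsilon/2$, so $P\ge\varepsilon^2/4$.

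Apply Theorem 1 with $k=\lceil C\sqrt{n\ln(n/\varepsilon)}\rceil\le n$, chosen so that $\eta\le\varepsilon^2/(8n^2)$. In $\mathcal M(\tau')$, keep only the strings in $\mathcal G$ whose estimate is within $\delta$ of $\rho$. Their total weight is at least $\varepsilon^2/8$. Hence
$$
\mathcal M(\tau')\ge\frac{\varepsilon^2}8\,\omega,\qquad\omega=\int d\mu(\zeta)\,\zeta^{\otimes N},
$$
where $\mu$ is a probability measure on states with $\|\zeta-\rho\|_1\le C\kappa$. By (2) and (S16),
$$
\omega\le\lambda\sigma'+\Delta,\qquad\lambda:=8\varepsilon^{-2}\Lambda^ke^r,\qquad\Delta\ge0,\quad\operatorname{Tr}\Delta\le n^{-2}.
$$

Apply the Datta–Renner lemma again and normalise. This produces a state below $2\lambda\sigma'$ at trace distance at most $\sqrt2/n$ from $\omega$. By (S17),
$$
D(\omega\|\mathcal F_N)\le\ln\lambda+C\ln n. \tag{S19}
$$

On the other hand, the states $\zeta^{\otimes N}$ have purifications in a symmetric subspace of dimension at most $(N+1)^{d^2}$. The Holevo quantity of their ensemble is therefore at most $d^2\ln(N+1)$. Consequently,
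$$
\begin{aligned}
D(\omega\|\mathcal F_N)&\ge\int d\mu(\zeta)\,D(\zeta^{\otimes N}\|\mathcal F_N)-d^2\ln(N+1)\\
&\ge D(\rho^{\otimes n}\|\mathcal F_n)-Cn\kappa\ln(1/\kappa).
\end{aligned}
$$
In the second line we discarded $k$ systems and used (S17). Since $k$ and $\ln(n/\varepsilon)$ are both at most $Cn\kappa$, comparison with (S19) proves (S18). $\square$

### C. Stein's lemma in probabilistic theories

The idea is to add up many translates of a test that accepts $\rho^{\otimes n}$ only rarely. The sum can be normalised to be essentially at most one on all i.i.d. states, and at least one near $\rho$. The de Finetti theorem then turns it into a valid test.

*Proof of Theorem 4.* The case $v=1$ is trivial, so let $v\ge2$. We abbreviate $\beta_\varepsilon:=\beta_\varepsilon(\rho^{\otimes n}\|\mathcal F_n)$. By monotonicity we may replace $\varepsilon$ by $\varepsilon/n$, and so assume $e^{-2n}\le\varepsilon\le1/n$. Put
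$$
\gamma:=\Big(\frac{C_0}n\ln\frac n\varepsilon\Big)^{1/3},
$$
where $C_0$ is a large constant. Since $\rho^{\otimes n}\le\Lambda^n\sigma_0^{\otimes n}$, all three quantities in the theorem lie in $[0,Cn]$. We may therefore assume $\gamma\le1/2$. We first prove that
$$
\beta_\varepsilon\le e^{C\gamma n}\beta_{1-\varepsilon}. \tag{S20}
$$

*Parameters.* Choose $b>0$ such that $\rho+y\in\mathcal K$ whenever $|y|\le4b$. Set
$$
\delta:=b\gamma,\qquad m:=\lceil\gamma n\rceil,\qquad k:=\big\lceil\min\{1,\,b/(6L)\}\,\gamma n\big\rceil.
$$
For large $C_0$ we have $k\le m\le n$ and $3Lk/n\le\delta$. Let $\eta$ be the larger of $2e^{-m\delta^2/(8L^2)}$ and the bound $C\theta$ in (S9). Then
$$
\eta\le Ce^{-c\gamma^3n}=C(\varepsilon/n)^{cC_0}, \tag{S21}
$$
with $c,C>0$ independent of $C_0$.

*Localising the test.* Let $T$ attain $\beta_{1-\varepsilon}$, so that $T(\rho^{\otimes n})\ge\varepsilon$. Let $E$ be the test on $m$ systems that performs tomography and accepts if $|\hat\rho-\rho|\le\delta$. By (P2) and (P4),
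$$
T_1:=T\big(\,\cdot\,\otimes\rho^{\otimes(m-k)}\big)\otimes E
$$
is a test on $N=n+k$ systems.

For $y\in\ker u$ with $\rho+y\in\mathcal K$, put $f(y):=T_1((\rho+y)^{\otimes N})$. By (S5), $f(0)\ge\varepsilon/2$, and $f(y)\le\eta$ whenever $|y|\ge2\delta$. If $|y|\le b/N$, then $\rho+y\ge(1-1/N)\rho$, so $f(y)\ge f(0)/4\ge\varepsilon/8$.

With Lebesgue measure on $\ker u$, define
$$
I:=\int_{|y|\le2\delta}f(y)\,dy,\qquad J:=\frac1I\operatorname{vol}\{|y|\le4\delta\}.
$$
The preceding bounds give $1\le J\le8(4N)^{v-1}/\varepsilon$. By (S21), we can fix $C_0$ so that $5J\eta\le\varepsilon$.

*Summing translates.* For $t\in\ker u$ with $|t|\le4\delta$, let $\mathcal N_t$ be the map that replaces a system by the state $\rho+t/\gamma$ with probability $\gamma$. Define
$$
A:=\frac1I\int_{|t|\le4\delta}dt\ T_1\circ\mathcal N_t^{\otimes N}.
$$
This functional takes values in $[0,J]$ on all states. On i.i.d. states it equals
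$$
A\big((\rho+y)^{\otimes N}\big)=\frac1I\int_{|t|\le4\delta}f\big((1-\gamma)y+t\big)\,dt.
$$
Arguments of $f$ with norm at most $2\delta$ contribute at most $1$, and the others contribute at most $J\eta$. If $|y|\le2\delta$, the domain of integration covers the whole ball that defines $I$. Hence
$$
A(\zeta^{\otimes N})\le1+J\eta\ \text{ for all states }\zeta,\qquad A(\zeta^{\otimes N})\ge1\ \text{ if }|\zeta-\rho|\le2\delta. \tag{S22}
$$

*Blurring.* By Theorem S1 and the first bound in (S22), every state $\tau$ satisfies $0\le A(\mathcal B(\tau))\le1+2J\eta$. Thus
$$
T':=\frac{A\circ\mathcal B}{1+2J\eta}
$$
is a test on $n$ systems.

For $\tau=\rho^{\otimes n}$, with probability at least $1-2\eta$ the outcome string lies in $\mathcal G$ and has $|\hat\rho-\rho|\le\delta$. For such strings, $\mu_{x^n}$ is supported within $2\delta$ of $\rho$. The second bound in (S22) now gives
$$
T'(\rho^{\otimes n})\ge\frac{1-2\eta-J\eta}{1+2J\eta}\ge1-5J\eta\ge1-\varepsilon.
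$$

To bound the type II error, let $\sigma\in\mathcal F_n$, and let $\sigma'$ be as in (S16). Expand $\mathcal N_t^{\otimes N}$ according to the set of replaced systems, and bound each replacement state by $\Lambda\sigma_0$. This shows that
$$
\mathcal N_t^{\otimes N}(\sigma')\le(1-\gamma+\gamma\Lambda)^N\sigma''\qquad\text{for some }\sigma''\in\mathcal F_N.
$$
Dropping $E$ and bounding the $m-k$ copies of $\rho$ in the same way gives $T_1(\sigma'')\le\Lambda^{m-k}\beta_{1-\varepsilon}$. Altogether,
$$
T'(\sigma)\le J\,\Lambda^m\,e^{\gamma\Lambda N}\beta_{1-\varepsilon}.
$$
Since $\ln J\le C\ln(n/\varepsilon)\le C\gamma n$, this proves (S20).

*Identifying the exponent.* Write $D_{\mathrm M}$ for $D_{\mathrm M}(\rho^{\otimes n}\|\mathcal F_n)$. Using an optimal test for $\beta_\varepsilon$ as a binary measurement, we get
$$
D_{\mathrm M}\ge-(1-\varepsilon)\ln\beta_\varepsilon-\ln2\ge-\ln\beta_\varepsilon-C, \tag{S23}
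$$
because $\varepsilon\le1/n$ and $-\ln\beta_\varepsilon\le Cn$.

Conversely, the minimax theorem provides $\sigma\in\mathcal F_n$ such that every test with $T(\rho^{\otimes n})\ge\varepsilon$ has $T(\sigma)\ge\beta_{1-\varepsilon}$. Take any measurement, and let $P$ and $Q$ be its outcome distributions on $\rho^{\otimes n}$ and on the free state $(\sigma+\sigma_0^{\otimes n})/2$.

The event $\{P>2Q/\beta_{1-\varepsilon}\}$ has probability less than $\beta_{1-\varepsilon}$ under $\sigma$. It therefore has probability less than $\varepsilon$ under $\rho^{\otimes n}$. Since $P\le2\Lambda^nQ$ everywhere, we conclude that
$$
D_{\mathrm M}\le\ln\frac2{\beta_{1-\varepsilon}}+\varepsilon\ln(2\Lambda^n)\le-\ln\beta_{1-\varepsilon}+C. \tag{S24}
$$
Equations (S20), (S23) and (S24), together with $\beta_{1-\varepsilon}\le\beta_\varepsilon$, prove the theorem. $\square$

## S.III. Technical lemmas

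We keep the notation of (S6), (S10) and (S11).

**Lemma S2 (Absorbing one system).** *If $p$ is smooth and compactly supported and $u(X)=1$, then*
$$
\mathcal S\big(\Omega_m[p]\otimes X\big)=\Omega_{m+1}\big[(1-\partial_X)p\big].
$$

*Proof.* The product rule gives $\partial_XZ^{\otimes(m+1)}=(m+1)\,\mathcal S(Z^{\otimes m}\otimes X)$. Hence
$$
\mathcal S\big(\Omega_m[p]\otimes X\big)=\frac1{(m+1)!}\int dZ\ p(Z)\,e^{-u(Z)}\,\partial_XZ^{\otimes(m+1)}.
$$
Integrate by parts, and use $-\partial_X(pe^{-u})=(p-\partial_Xp)\,e^{-u}$. $\square$

The next lemma is the key estimate. It says that up to $n$ operators $1-\partial_X$ move a Gaussian of width $s$ without making it negative, even at distances of order $n$ from its new centre.

**Lemma S3 (Positivity).** *For every string $x^j$ with $0\le j\le n$, every $Y$ with $|Y|\le nL$, and every $X$ with $|X|\le L$,*
$$
0<q_j(Z_j+Y)\le2g(Y),\qquad|\partial_Xq_j(Z_j+Y)|\le2L\Big(\frac{4|Y|}{s^2}+\frac1s\Big)g(Y).
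$$

*Proof.* Write $X_l:=X_{x_l}$. Let $G$ be a centred Gaussian vector in $V$ with covariance $s^{-2}\mathbb 1$. For all $S,U\in V$, completing the square gives
$$
g(U)=g(0)\,e^{s^2|S|^2/2-\langle S,U\rangle}\ \mathbb E\,e^{-i\langle G,\,U-s^2S\rangle}. \tag{S25}
$$
For fixed $S$, applying $1-\partial_{X_l}$ in the variable $U$ inserts the factor $1+\langle X_l,S\rangle+i\langle X_l,G\rangle$ under the expectation.

We choose $S$ to minimise
$$
\Phi(S):=\frac{s^2}2|S|^2-\langle S,Y\rangle+\sum_{l\le j}\big[\ln(1+\langle X_l,S\rangle)-\langle X_l,S\rangle\big]
$$
over the ball $|S|\le1/(2L)$. For $|t|\le1/2$ we have $-t^2\le\ln(1+t)-t\le0$. Since $nL^2=s^2/16$, it follows that on this ball
$$
\frac{s^2}4|S|^2-|S||Y|\le\Phi(S)\le\frac{s^2}2|S|^2-\langle S,Y\rangle.
$$
Evaluating the upper bound at $Y/s^2$, and then using the lower bound, we see that the minimiser satisfies
$$
\Phi(S)\le-\frac{|Y|^2}{2s^2},\qquad|S|\le\frac{4|Y|}{s^2}\le\frac1{4L}. \tag{S26}
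$$
It is thus an interior point, and $\nabla\Phi(S)=0$. Explicitly,
$$
Y+\sum_lX_l-s^2S=\sum_l\frac{X_l}{1+\langle X_l,S\rangle}.
$$

Put $y_l:=\langle X_l,G\rangle/(1+\langle X_l,S\rangle)$. Apply the $j$ differential operators to (S25) and evaluate at $U=Y+\sum_lX_l$. By the last identity, the phase in (S25) is $\sum_ly_l$. We obtain
$$
q_j(Z_j+Y)=g(0)\,e^{\Phi(S)}\ \mathbb E\,\Pi,\qquad\Pi:=\prod_{l\le j}(1+iy_l)\,e^{-iy_l}. \tag{S27}
$$

The derivative of $(1+iy)e^{-iy}$ is $ye^{-iy}$, so $|(1+iy)e^{-iy}-1|\le y^2/2$ for real $y$. With $Q:=\sum_ly_l^2$, this gives
$$
|\Pi-1|\le e^{Q/2}-1,\qquad|\Pi|\le e^{Q/2}.
$$
Now $Q$ is a positive semidefinite quadratic form in a standard Gaussian vector. Its eigenvalues $\lambda_\alpha$ sum to $\mathbb EQ\le4nL^2/s^2=1/4$. Therefore
$$
\mathbb Ee^Q=\prod_\alpha(1-2\lambda_\alpha)^{-1/2}\le\Big(1-2\sum_\alpha\lambda_\alpha\Big)^{-1/2}\le\sqrt2,
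$$
and so $|\mathbb E\Pi-1|\le2^{1/4}-1<1$. The number $\mathbb E\Pi$ is real by (S27), and $g(0)e^{\Phi(S)}\le g(Y)$ by (S26). This proves the first claim.

One more derivative $\partial_X$ inserts the factor $-\langle X,S\rangle-i\langle X,G\rangle$ under the expectation in (S27). By the Cauchy–Schwarz inequality, the resulting expectation has modulus at most $2^{1/4}L(|S|+1/s)$. The second claim follows from (S26). $\square$

**Lemma S4 (Cut-off error).** *If $R\ge s$, then for every string $x^j$ with $1\le j\le n$,*
$$
|r_j(Z_{j-1}+Y)|\le\frac Cn\,g(Y)\,\mathbf 1\{|Y|\ge3R/4\},
$$
*where $C$ is universal.*

*Proof.* Write $X:=X_{x_j}$. Since $q_j=q_{j-1}-\partial_Xq_{j-1}$ and $Z_j=Z_{j-1}+X$, at the point $Z_{j-1}+Y$ we have
$$
r_j=\big[\chi(Y)-\chi(Y-X)-\partial_X\chi(Y)\big]\,q_{j-1}-\big[\chi(Y)-\chi(Y-X)\big]\,\partial_Xq_{j-1}.
$$
As $|X|\le L\le R/4$, both brackets vanish unless $3R/4\le|Y|\le9R/4$. They are bounded by $CL^2/R^2$ and $CL/R$, respectively.

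By (S3), $9R/4\le nL$, so Lemma S3 applies in this region. Using $R\ge s$, it gives $q_{j-1}\le2g(Y)$ and $|\partial_Xq_{j-1}|\le20LR\,g(Y)/s^2$. Both terms are therefore at most $CL^2g(Y)/s^2$, and $L^2/s^2=1/(16n)$. $\square$

**Lemma S5 (Weights).** *If $\theta\le1/4$, then (S13) holds for every string $x^j$ with $1\le j\le n$.*

*Proof.* Let $\tilde g$ be the centred Gaussian density on $V$ with covariance $2s^2\mathbb 1$. Then $g(Y)=2^{v/2}e^{-|Y|^2/(4s^2)}\tilde g(Y)$, so
$$
g(Y)\,\mathbf 1\{|Y|\ge3R/4\}\le\theta\,\tilde g(Y). \tag{S28}
$$

Under either $g$ or $\tilde g$, the real random variable $u(Y)$ has density at most $\Gamma:=(\sqrt{2\pi}\,s|u|)^{-1}$. Since $\pi_m$ integrates to one, every translate of $g$ or $\tilde g$ has weight $w_m$ at most $\Gamma$. Lemmas S3 and S4 and (S28) then give
$$
w_{k+j}(p_j)\le2\Gamma,\qquad w_{k+j}(r_j)\le C\,\Gamma\,\theta/n.
$$

It remains to show that $z\ge\Gamma/2$. By (S28), $\chi g\ge g-\theta\tilde g$. Moreover, $\int\pi_k(t)(t-k)^2dt=k+2\le3n$, and $s^2|u|^2\ge16n$ by (S3). Jensen's inequality now yields
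$$
z\ge\Gamma\int dt\ \pi_k(t)\exp\Big(-\frac{(t-k)^2}{2s^2|u|^2}\Big)-\theta\,\Gamma\ge\big(e^{-3/32}-\tfrac14\big)\Gamma\ge\frac\Gamma2.\qquad\square
$$
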